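# On a generalized Minty theorem and the size of the set of subgradients of a convex vector function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m,n\ge2$, let $\mathbb R^m$ be ordered by a closed convex pointed cone with nonempty interior, and let $f$ be a convex vector function from an open convex subset of $\mathbb R^n$ to $\mathbb R^m$. We ask for how many linear maps $A$ the supremum defining the conjugate $f^*(A)$ is attained. For differentiable $f$, these maps form a null set for the Hausdorff measure of dimension $m(n-1)+1$, and this set can have dimension exactly $m(n-1)+1$. The upper bound follows from a vector version of Minty's theorem on the size of the graph of a monotone operator. For functions with locally $\alpha$-Hölder derivative, we also determine the largest possible dimension for every $\alpha\in(0,1]$.

**MSC:** 26B25; 47H05; 28A78; 90C29

**Keywords:** convex vector function; conjugate map; monotone operator; Minty theorem; Hausdorff dimension

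## 1 Introduction

The size of the set of subgradients of a scalar convex function is well understood. For a closed convex function, the supremum defining the conjugate is attained at every interior point of the domain of the conjugate. By Minty's theorem [1] (see also [2]), the graph of the subdifferential, like that of any maximal monotone operator on $\mathbb R^n$, is an $n$-dimensional Lipschitz manifold.

For functions $f$ from $\mathbb R^n$ to a space $\mathbb R^m$ ordered by a cone, a set-valued conjugate $f^*$ was introduced in [3]. Tinh and Kim [4] proved the Fenchel-Moreau theorem for this conjugate and studied the associated monotone operators. Their proof recovers $f$ from those linear maps $A$ at which the supremum defining $f^*(A)$ is attained, that is, from the subgradients of $f$. How large can this set of linear maps be? It lies in a space of dimension $mn$, and for the $C^{1,1}$ functions considered in [4] its dimension is at most $n$. We have not found the question discussed for less regular functions.

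The closest results known to us concern a single scalar function. Building on Ewald, Larman and Rogers [5] and on Pavlica and Zajíček [6], Fu, Pokorný and Rataj [7] showed that the tangent planes to the graph of a difference of convex functions on $\mathbb R^n$, together with their points of contact, form a set of dimension $n$. This applies to each linear combination of the components of $f$. Applied to the $m$ components separately, however, it gives only the trivial bound $mn$.

We assume that $m,n\ge2$, that the ordering cone is closed, convex and pointed with nonempty interior, and that domains are open and convex. Our first aim is a Minty theorem for operators that are monotone with respect to the cone. After the fibers over countably many points are removed, the graph has finite Hausdorff measure of dimension $m(n-1)+1$ over each compact set. For a continuous single-valued operator this measure is zero (Theorem 3.6). In particular, the subgradients of a differentiable convex vector function form a set of codimension at least $m-1$.

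Our second aim is to show that this dimension is reached, and to describe how it falls to $n$ as the regularity improves. For convex $f$ with locally $\alpha$-Hölder derivative, $0<\alpha\le1$, the largest possible dimension of the set of subgradients is

$$n+(1-\alpha)\max_{1\le k\le n-1}\ \min\left\{\frac{k}{2\alpha},\ \frac{(m-1)(n-k)}{1+\alpha}\right\},$$

and for differentiable convex $f$ it is $m(n-1)+1$ (Theorem 4.4). These numbers do not depend on the cone.

The upper bounds adapt the covering by Macbeath regions [8] used in [5]. Estimating such regions through their polars is an idea that also appears in [9]. A monotone operator need not have a potential, so we construct the regions from the operator itself and control its skew-symmetric part by means of the enlargements of [10].

The paper has three further sections. Section 2 collects definitions and known facts. Section 3 contains the generalized Minty theorem. Section 4 treats Hölder derivatives and constructs the extremal functions.

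## 2 Preliminaries

Throughout, $m,n\ge2$, the set $D\subseteq\mathbb R^n$ is nonempty, open and convex, and $C\subseteq\mathbb R^m$ is a closed convex pointed cone with $\operatorname{int}C\neq\emptyset$. We write $y\preceq y'$ for $y'-y\in C$, and $\mathcal L$ for the space of linear maps from $\mathbb R^n$ to $\mathbb R^m$. The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and the operator norm is $\|\cdot\|$. The dual cone $C^*=\{\xi:\langle\xi,c\rangle\ge0\ \forall c\in C\}$ spans $\mathbb R^m$.

A function $f:D\to\mathbb R^m$ is convex if $f(tx+(1-t)y)\preceq tf(x)+(1-t)f(y)$ for $x,y\in D$ and $t\in[0,1]$. Its subdifferential is

$$\partial f(x):=\{A\in\mathcal L: A(y-x)\preceq f(y)-f(x)\ \ \forall y\in D\}.$$

**Definition 2.1** [3] The conjugate $f^*(A)$, $A\in\mathcal L$, is the set of minimal points of the set of upper bounds of $\{Ax-f(x):x\in D\}$.

We say that $f^*(A)$ is *attained at* $x$ if $Ax-f(x)\in f^*(A)$.

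**Remark 2.2** It follows from the definitions that $f^*(A)$ is attained at $x$ if and only if $A\in\partial f(x)$. In that case $f^*(A)$ is a singleton (compare [4, Lemma 3.6]).

The next definition is the set-valued form of [4, Definition 4.3].

**Definition 2.3** A set-valued map $F$ from $D$ to $\mathcal L$ is a *monotone operator* if its values are nonempty and

$$(A-A')(x-x')\in C,\qquad\forall x,x'\in D,\ A\in F(x),\ A'\in F(x').$$

For $Y\subseteq D$ we put $\operatorname{gph}(F|Y):=\{(x,A):x\in Y,\ A\in F(x)\}$.

**Lemma 2.4** *If $f:D\to\mathbb R^m$ is convex, then $\partial f$ is a monotone operator. If $f$ is also differentiable, then $\partial f(x)=\{Df(x)\}$ and $Df$ is continuous.*

*Proof* The values are nonempty by [11, Theorem 4.12]. Monotonicity follows by adding two subgradient inequalities. The last assertions follow from their scalar versions, applied to $\langle\xi,f\rangle$ for $\xi\in C^*$. □

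Fix a basis $\xi_1,\dots,\xi_m$ of $\mathbb R^m$ contained in $C^*$, and define

$$\Lambda(x,A):=(x,p_1,\dots,p_m),\qquad p_i:=x+A^T(\xi_i+\xi_1+\dots+\xi_m).$$

**Lemma 2.5** *The map $\Lambda$ is a linear isomorphism from $\mathbb R^n\times\mathcal L$ onto $(\mathbb R^n)^{m+1}$. If $F$ is a monotone operator, then any two points $(x,p_1,\dots,p_m)$ and $(x',p'_1,\dots,p'_m)$ of $\Lambda(\operatorname{gph}F)$ satisfy*

$$|x-x'|^2\le\langle p_i-p_i',x-x'\rangle\le2\langle p_{i'}-p'_{i'},x-x'\rangle,\qquad\forall i,i'.\tag{1}$$

*Moreover, $F$ is bounded on compact subsets of $D$.*

*Proof* The vectors $\xi_i+\xi_1+\dots+\xi_m$ again form a basis, so $\Lambda$ is an isomorphism. The middle term of (1) equals $|x-x'|^2+t_i+t_1+\dots+t_m$, where $t_i=\langle\xi_i,(A-A')(x-x')\rangle\ge0$. This gives (1). Each relation $x\mapsto p_i$ is therefore monotone in the classical sense, and so is locally bounded on the open set $D$ [12]. □

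Let $\mathcal H^s_\eta(Z)$ be the infimum of $\sum_j(\operatorname{diam}Z_j)^s$ over countable covers of $Z$ by sets of diameter at most $\eta$. Then $\mathcal H^s=\sup_{\eta>0}\mathcal H^s_\eta$ is the Hausdorff measure, and $\dim$ denotes Hausdorff dimension. We shall use the following known facts.

**Lemma 2.6**

(i) [13, Section 2.3] *A compact convex set $P\subseteq\mathbb R^n$ contains a translate of $\frac1{n+1}(P-P)$.*

(ii) [14] *If $Z_1\subseteq Z_2\subseteq\cdots$ are subsets of a Euclidean space, then $\mathcal H^s_{2\eta}(\bigcup_jZ_j)\le\sup_j\mathcal H^s_\eta(Z_j)$.*

(iii) [15, Chapter 8] *Let $Z$ be a nonempty compact subset of a Euclidean space. Then $\dim([0,1]^l\times Z)\ge l+\dim Z$. If $Z$ carries a probability measure $\mu$ with $\iint|z-z'|^{-q}\,d\mu\,d\mu<\infty$, then $\dim Z\ge q$.*

## 3 Generalized Minty theorem

Let $e_1,\dots,e_n$ be the standard basis and $O:=\operatorname{co}\{\pm e_1,\dots,\pm e_n\}$. We begin with a discrete inequality of Korn type for classical monotone maps.

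**Lemma 3.1** *Let $\Phi:O\to\mathbb R^n$ be monotone, with $\langle\Phi(e_a)-\Phi(-e_a),e_a\rangle\le1$ for all $a$. Then there are $\bar p\in\mathbb R^n$ and a skew-symmetric matrix $S$ such that*

$$\|p-\bar p-Su\|_\infty\le7$$

*whenever $u\in\frac12O$ and $\langle p-\Phi(v),u-v\rangle\ge-1$ for all $v\in O$. If $\Phi$ is the gradient of a $C^1$ function, then the entries of $S$ have absolute value at most $28$.*

*Proof* Write $\Phi(\pm e_a)=p_a\pm q_a$, and denote the coordinates of these vectors by $p_{ab}$ and $q_{ab}$. Then $0\le q_{aa}\le\frac12$. For $a\ne b$ and signs $\sigma,\tau$, monotonicity at the points $\sigma e_a$ and $\tau e_b$ gives

$$q_{aa}+q_{bb}+\sigma(p_{aa}-p_{ba})+\tau(p_{bb}-p_{ab})-\sigma\tau(q_{ab}+q_{ba})\ge0.$$

These four nonnegative numbers have average at most $1$. Multiplying them by $\tau$ or by $\sigma\tau$ and averaging, we obtain $|p_{bb}-p_{ab}|\le1$ and $|q_{ab}+q_{ba}|\le1$.

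Put $\bar p:=(p_{11},\dots,p_{nn})$ and $\langle Se_a,e_b\rangle:=(q_{ab}-q_{ba})/2$. Then $\|\Phi(\sigma e_a)-\bar p-\sigma Se_a\|_\infty\le\frac32$.

Let $(u,p)$ be as in the statement and put $p':=p-\bar p-Su$. Take $v=\sigma e_a$ with $\langle p',v\rangle=\|p'\|_\infty$. Since $S$ is skew-symmetric and $\|v-u\|_1\le\frac32$,

$$\tfrac12\|p'\|_\infty\le\langle p',v-u\rangle\le1+\tfrac32\cdot\tfrac32.$$

This proves the first assertion. In particular, it applies to $p=\Phi(u)$.

For the second, integrate around the square with vertices $\pm\frac12e_a,\pm\frac12e_b$, whose boundary has $\ell_1$-length $4$. The circulation of a gradient is zero, and that of $\bar p+Su$ is $\pm\langle Se_a,e_b\rangle$. The two differ by at most $4\cdot7$. □

Now let $F$ be a monotone operator. Fix concentric closed balls $B_1\subset B_2\subset B_3\subset D$ of radii $r_0,2r_0,3r_0$, and put $\mathcal G:=\Lambda(\operatorname{gph}(F|B_3))$. For each $x\in B_3$, select one point $(x,T_1(x),\dots,T_m(x))\in\mathcal G$. Let $L\ge1$ bound the norm on $\mathcal G$, and let $0<\delta\le\min\{1,r_0^2\}$. In this section, $X\lesssim X'$ means $X\le KX'$ with $K$ depending only on $m,n,L,r_0$.

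For $x\in B_2$ define

$$\Sigma(x):=\{h:\ x\pm h\in B_3,\ \ \langle T_i(x+h)-T_i(x-h),h\rangle\le\delta\ \ \forall i\}.$$

By (1), $\frac{\delta}{2L}\mathbb B\subseteq\Sigma(x)\subseteq\sqrt\delta\,\mathbb B$. Among the $n\times n$ matrices with columns in $\Sigma(x)$, choose $H_x$ with $|\det H_x|$ at least half of the supremum. Put

$$M(x):=H_xO,\qquad E(x):=\delta H_x^{-T}[-1,1]^n.$$

Thus $E(x)$ is $\delta$ times the polar of $M(x)$. By Cramer's rule and convexity,

$$\Sigma(x)\subseteq2nM(x),\qquad M(x)\subseteq\sqrt\delta\,\mathbb B,\qquad x+M(x)\subseteq B_3.\tag{2}$$

Let $\rho_1(x)\le\dots\le\rho_n(x)$ be the singular values of $\delta H_x^{-T}$. It follows from (2) that

$$\sqrt\delta\lesssim\rho_1(x),\qquad\text{and}\qquad\rho_n(x)\lesssim\delta/r\ \text{ whenever }\ r\mathbb B\subseteq\Sigma(x).\tag{3}$$

Following [10], we consider the enlargement

$$\mathcal T_i:=\{(y,p)\in B_3\times\mathbb R^n:\ \langle p-T_i(z),y-z\rangle\ge-\delta\ \ \forall z\in B_3\}.$$

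This set is closed, and its sections

$$P_i(y):=\{p:(y,p)\in\mathcal T_i\},\qquad Q_i(p):=\{y:(y,p)\in\mathcal T_i\}$$

are convex. If $(y,p_1,\dots,p_m)\in\mathcal G$, then $p_i\in P_i(y)$. Taking $z=y+r_0p/|p|$ shows that $P_i(y)\subseteq(L+1)\mathbb B$ for $y\in B_2$.

Lemma 3.1 applies to $\Phi_i(u):=\delta^{-1}H_x^TT_i(x+H_xu)$. It provides vectors $\bar p_i(x)$ and skew-symmetric matrices $S_i(x)$ such that

$$\|\delta^{-1}H_x^Tp-\bar p_i(x)-S_i(x)u\|_\infty\le7,\qquad\forall u\in\tfrac12O,\ p\in P_i(x+H_xu).\tag{4}$$

We set $\lambda(x):=1+\max_i\|S_i(x)\|$, $\kappa:=28n$ and $c_0:=1/(4\kappa^2)$.

**Lemma 3.2** *If $x\in B_1$ and $y\in x+c_0M(x)$, then $M(x)\subseteq\kappa M(y)$ and $M(y)\subseteq\kappa M(x)$.*

*Proof* Suppose first only that $x,y\in B_2$ and $y=x+H_xu$ with $u\in\frac14O$. For $v\in\frac1{14}O$, (4) and skew symmetry give

$$\langle\Phi_i(u+v)-\Phi_i(u-v),v\rangle\le14\|v\|_1\le1.$$

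Hence $H_xv\in\Sigma(y)$, and $M(x)\subseteq\kappa M(y)$ by (2).

Under the hypothesis of the lemma, this applies and yields $x\in y+c_0\kappa M(y)\subseteq y+\frac14M(y)$. We may therefore interchange $x$ and $y$. □

Part (ii) of the next lemma is a known property of enlargements [16]. Part (i) replaces the polarity between a convex function and its conjugate.

**Lemma 3.3**

(i) *For $y\in B_2$, the set $P_i(y)$ contains a translate of $c_1E(y)$, where $c_1:=1/(12n(n+1))$.*

(ii) *If $(y,p+q)\in\mathcal T_i$ and $(y',p)\in\mathcal T_i$, then $\langle q,y'-y\rangle\le4\delta$. This also holds when $\mathcal T_i$ is defined with $\delta=0$.*

*Proof* For (ii), add the two defining inequalities at $z=(y+y')/2$.

To prove (i), put $\Theta(v):=T_i(y+v)-T_i(y)$ and $g(v):=\langle\Theta(v),v\rangle\ge0$ for $v\in B_3-y$. Then

$$P:=P_i(y)-T_i(y)=\{q:\langle q,v\rangle\le g(v)+\delta\ \ \forall v\in B_3-y\}.$$

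Taking the infimum over finite sums with $v_j\in B_3-y$, define

$$\chi(h):=\inf\Big\{\sum_j\mu_j(g(v_j)+\delta):\ \mu_j\ge0,\ \sum_j\mu_jv_j=h\Big\}.$$

This is a finite nonnegative sublinear function whose linear minorants are exactly the elements of $P$. It is therefore the support function of $P$.

Suppose that $\chi(h)+\chi(-h)<\delta/3$. Choose representations of $h$ and $-h$ whose total cost is less than $\delta/3$. Each has total weight less than $1$. Placing the remaining weight at $0$, we obtain finitely supported probability measures $\mu^\pm$ on $B_3-y$ with barycenters $\pm h$, such that

$$g^++g^-<\delta/3,\qquad g^\pm:=\int g\,d\mu^\pm.$$

In particular, $y\pm h\in B_3$. Let $\Theta^\pm:=\int\Theta\,d\mu^\pm$. Integrating $\langle\Theta(v)-\Theta(\pm h/2),v\mp h/2\rangle\ge0$ against $\mu^\pm$ gives

$$g(\pm h/2)\le g^\pm\mp\tfrac12\langle\Theta^\pm,h\rangle.$$

Integrating $\langle\Theta(v)-\Theta(v'),v-v'\rangle\ge0$ against $\mu^+\otimes\mu^-$ gives

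$$-\langle\Theta^+-\Theta^-,h\rangle\le g^++g^-.$$

Consequently,

$$\langle T_i(y+h/2)-T_i(y-h/2),h/2\rangle=g(h/2)+g(-h/2)\le\tfrac32(g^++g^-)<\delta/2.$$

By (1), $h/2\in\Sigma(y)$, so $h\in4nM(y)$ by (2).

By homogeneity, $\chi(h)+\chi(-h)$ is at least $\delta/(12n)$ times the gauge of $M(y)$ at $h$. This means that $P-P\supseteq\frac1{12n}E(y)$. Lemma 2.6(i) completes the proof. □

**Lemma 3.4** *Every nonempty set $Y\subseteq B_1$ contains finitely many points $x_j$ such that*

$$Y\subseteq\bigcup_j\big(x_j+\tfrac12M(x_j)\big),\qquad\sum_j\lambda(x_j)^2\rho_1(x_j)\cdots\rho_n(x_j)\lesssim1.$$

*Proof* Take a maximal family of points $x_j\in Y$ for which the sets $X_j:=x_j+c_0M(x_j)$ are pairwise disjoint. The family is finite, because each $X_j$ lies in $B_2$ and contains a ball of radius $c_0\delta/(4nL)$.

For $x\in Y$, the set $x+c_0M(x)$ meets some $X_j$. By Lemma 3.2, $M(x)\subseteq\kappa^2M(x_j)$. Hence

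$$x\in x_j+c_0(1+\kappa^2)M(x_j)\subseteq x_j+\tfrac12M(x_j).$$

To estimate the sum, fix $i$ and $j$, and abbreviate $H=H_{x_j}$, $E=E(x_j)$, $S=S_i(x_j)$. Let $y\in X_j$. By Lemma 3.2 and polarity, $E(y)\supseteq\kappa^{-1}E$. By Lemma 3.3(i), there is a point $p_y$ with

$$p_y+2c_2E\subseteq P_i(y),\qquad c_2:=c_1/(2\kappa).$$

We claim that

$$\operatorname{vol}Q_i(p)\lesssim|\det H|\,(1+\|S\|)^{-2},\qquad\forall p\in p_y+c_2E.\tag{5}$$

Let $y'=y+Hw\in Q_i(p)$. Since $p+c_2E\subseteq P_i(y)$, Lemma 3.3(ii) gives $\|w\|_1\le4/c_2$. Next, take $v\in\frac14O$ and $z=y+Hv$. Applying (4) at $y$ and at $z$, we have

$$\delta^{-1}H^T(p-T_i(z))=-Sv+o,\qquad\|o\|_\infty\le14.$$

The inequality $\langle p-T_i(z),y'-z\rangle\ge-\delta$ now yields

$$\langle Sv,w\rangle\le1+14\|w-v\|_1\lesssim1.$$

As $v\in\frac14O$ is arbitrary, $|Sw|\lesssim1$. The largest singular value of a real skew-symmetric matrix has multiplicity at least two. Hence the vectors $w$ with $|w|\lesssim1$ and $|Sw|\lesssim1$ fill a volume $\lesssim(1+\|S\|)^{-2}$. This proves (5).

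By Fubini's theorem, for every $t>0$,

$$\int_{B_2}\int_{P_i(y)}\frac{dp\,dy}{t+\operatorname{vol}Q_i(p)}\le\operatorname{vol}\big((L+1)\mathbb B\big).$$

Bound the left side from below by keeping only $y\in X_j$ and $p\in p_y+c_2E(x_j)$, for each $j$. The sets $X_j$ are disjoint, and $\operatorname{vol}X_j$ is a fixed multiple of $|\det H_{x_j}|$. Using (5) and letting $t\to0$, we obtain

$$\sum_j(1+\|S_i(x_j)\|)^2\operatorname{vol}E(x_j)\lesssim1.$$

Since $\operatorname{vol}E(x_j)=2^n\rho_1(x_j)\cdots\rho_n(x_j)$, summation over $i$ finishes the proof. □

For $x\in B_1$, let $\mathcal G(x)$ be the part of $\mathcal G$ lying over $x+\frac12M(x)$, and put $\omega(x):=\rho_n(x)+\operatorname{diam}\mathcal G(x)$.

**Lemma 3.5** *Fix $x\in B_1$ and omit it from the notation $\rho_a,\lambda,\omega$. There are numbers $\lambda_1,\dots,\lambda_n\in[1,\lambda]$ with $\lambda_a\lesssim\omega/\rho_a$ such that, for each $k\in\{1,\dots,n\}$, the set $\mathcal G(x)$ can be covered by*

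$$\lesssim\ \lambda_1\cdots\lambda_n\prod_{a>k}(\rho_a/\rho_k)^m$$

*sets of diameter at most $\rho_k$.*

*Proof* Write $H=H_x$ and $S_i=S_i(x)$. Choose orthonormal bases $(v_a)$ and $(w_a)$ with $\delta H^{-T}v_a=\rho_aw_a$, and put $\lambda_a:=1+\max_i|S_iv_a|$.

Apply (4) at the two points $u=\pm v_b/(2\sqrt n)\in\frac12O$ and subtract. This gives $|\delta H^{-T}S_iv_b|\lesssim\omega$. Taking the component along $w_a$ and using skew symmetry, we find

$$\rho_a|\langle S_iv_a,v_b\rangle|=\rho_a|\langle S_iv_b,v_a\rangle|\lesssim\omega,\qquad\forall a,b.$$

Since $\omega\ge\rho_a$, it follows that $\lambda_a\lesssim\omega/\rho_a$.

Cover $\frac12O$ by $\lesssim\lambda_1\cdots\lambda_n$ boxes with edges $v_a/\lambda_a$. On each box, every $S_iu$ varies by at most $n$. Consider the points $(y,p_1,\dots,p_m)\in\mathcal G(x)$ for which $H^{-1}(y-x)$ lies in a given box. By (4), each $p_i$ stays in a box with edges parallel to the $w_a$ and of lengths $\lesssim\rho_a$. By (2) and (3), $y$ stays in a ball of radius $\lesssim\rho_1$. Subdividing the product of these sets at scale $\rho_k$ gives the assertion. □

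**Theorem 3.6** (Generalized Minty theorem) *Let $F$ be a monotone operator from $D$ to $\mathcal L$, and put $s:=m(n-1)+1$.*

(i) *There is an at most countable set $V\subseteq D$ such that $\mathcal H^s(\operatorname{gph}(F|K\setminus V))<\infty$ for every compact set $K\subseteq D$.*

(ii) *If $F$ is single-valued and continuous, then $\mathcal H^s(\operatorname{gph}F)=0$.*

*Proof* The set $D$ is covered by the interiors of countably many balls $B_1$ as above, and $\Lambda$ is a linear isomorphism. It therefore suffices to work with the part of $\mathcal G$ over one such ball. We denote the part over $Y\subseteq B_1$ by $\mathcal G_Y$.

For the cover of $\mathcal G(x)$ given by Lemma 3.5 with $k=1$, the sum of the $s$-th powers of the diameters is

$$\lesssim\rho_1^s\,\lambda_1\cdots\lambda_n\prod_{a\ge2}(\rho_a/\rho_1)^m=\lambda_1\,\rho_1\cdots\rho_n\prod_{a\ge2}\lambda_a\rho_a^{m-1}\lesssim\lambda\,\rho_1\cdots\rho_n\,\omega^{(m-1)(n-1)}.$$

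The last step uses $m\ge2$, $\lambda_a\rho_a\lesssim\omega$ and $\rho_a\le\omega$. By Lemma 3.4,

$$\mathcal H^s_\eta(\mathcal G_Y)\lesssim\sup_{x\in Y}\omega(x)^{(m-1)(n-1)}\qquad\text{whenever }\rho_1\le\eta\text{ on }Y.\tag{6}$$

(ii) Put

$$\varepsilon:=\sqrt\delta+\max\{|T_i(y)-T_i(z)|:\ 1\le i\le m,\ y,z\in B_3,\ |y-z|\le2\sqrt\delta\}.$$

Then $(\delta/\varepsilon)\mathbb B\subseteq\Sigma(x)$. By (2) and (3), $\rho_1(x)\le\omega(x)\lesssim\varepsilon$ on $B_1$. Since $\varepsilon\to0$ as $\delta\to0$, (6) gives $\mathcal H^s(\mathcal G_{B_1})=0$.

(i) In general, $\omega\lesssim1$ by (3). Write $P^\delta(x)$ for $P_1(x)$ to display its dependence on $\delta$. As $\delta\downarrow0$, these compact convex sets decrease to $P^0(x)$. Let $V_0$ be the set of $x\in B_1$ for which $P^0(x)$ has interior points. By Lemma 3.3(ii) with $\delta=0$, these interiors are pairwise disjoint. Hence $V_0$ is at most countable.

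Fix $\eta>0$, and let $Y_\delta$ consist of the points $x\in B_1$ at which the inradius of $P^\delta(x)$ is at most $c_1\eta$. The sets $Y_\delta$ increase as $\delta\downarrow0$. By compactness, their union contains $B_1\setminus V_0$.

Since $E(x)\supseteq\rho_1(x)\mathbb B$, Lemma 3.3(i) shows that $\rho_1\le\eta$ on $Y_\delta$. Thus (6) gives $\mathcal H^s_\eta(\mathcal G_{Y_\delta})\lesssim1$. By Lemma 2.6(ii), $\mathcal H^s_{2\eta}(\mathcal G_{B_1\setminus V_0})\lesssim1$. Letting $\eta\to0$, and taking for $V$ the union of the countably many sets $V_0$, we obtain (i). □

For $m=1$ the exponent $s$ would equal $n$, and in that case (i) follows from Minty's theorem with $V=\emptyset$. Combining Theorem 3.6 with Remark 2.2 and Lemma 2.4, we get the following.

**Corollary 3.7** *Let $f:D\to\mathbb R^m$ be convex. There is an at most countable set $V\subseteq D$ such that the maps $A$ for which $f^*(A)$ is attained at a point of $D\setminus V$ form a set of $\sigma$-finite $\mathcal H^{m(n-1)+1}$-measure. If $f$ is differentiable, then the set of all $A$ for which $f^*(A)$ is attained is $\mathcal H^{m(n-1)+1}$-null.*

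**Example 3.8** Choose $e\in\operatorname{int}C$ and $r>0$ with $e+r\mathbb B\subseteq C$. For $f(x)=|x|e$, the set $\partial f(0)$ contains every $A$ with $\|A\|\le r$. So the exceptional set $V$ cannot be omitted.

For $f(t,y)=(t^2+|y|)e$ on $\mathbb R\times\mathbb R^{n-1}$, the set $\partial f(t,0)$ contains every block matrix $(2te,A')$ with $\|A'\|\le r$. So the measure in Theorem 3.6(i) can be positive for every countable $V$.

## 4 Convex vector functions with Hölder derivative

For $0\le\alpha\le1$ put

$$\beta:=\frac{2\alpha}{1+\alpha},\qquad\gamma:=\max_{1\le k\le n-1}\min\Big\{\frac k\beta,\ (m-1)(n-k)\Big\},\qquad d(\alpha):=n+(1-\beta)\gamma,$$

with the convention $k/0=+\infty$. Then $d(0)=m(n-1)+1$ and $d(1)=n$. For $\alpha>0$, $d(\alpha)$ is the number displayed in the introduction. In this section, implicit constants may also depend on $\alpha$, on Hölder constants, and on auxiliary functions and exponents once these are fixed.

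**Proposition 4.1** *Let $0<\alpha\le1$, and let $F:D\to\mathcal L$ be a single-valued, locally $\alpha$-Hölder monotone operator. Suppose that $F$ is the derivative of a vector function, or that $n=2$. Then $\mathcal H^{d(\alpha)}(\operatorname{gph}(F|K))<\infty$ for every compact set $K\subseteq D$.*

*Proof* We use the notation of Section 3. If $F$ is a derivative, then each $\Phi_i$ is a gradient, and $\lambda\lesssim1$ by Lemma 3.1. Thus, under either hypothesis, $\lambda_1\cdots\lambda_n\lesssim\lambda^2$.

Put $\varepsilon:=\sqrt\delta$. Since $\langle T_i(x+h)-T_i(x-h),h\rangle\lesssim|h|^{1+\alpha}$, the set $\Sigma(x)$ contains a ball about $0$ of radius comparable to $\delta^{1/(1+\alpha)}$. By (3),

$$\varepsilon\lesssim\rho_1\le\dots\le\rho_n\lesssim\varepsilon^\beta.\tag{7}$$

Let $k$ be the least index in $\{1,\dots,n\}$ with $(m-1)(n-k)\le\gamma$. Then $k-1\le\beta\gamma$. This is clear for $k=1$. For $k\ge2$, it follows from

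$$(m-1)(n-k+1)>\gamma\ge\min\{(k-1)/\beta,\ (m-1)(n-k+1)\}.$$

Apply Lemma 3.5 with this $k$, and write $t=\rho_k$. The sum of the $d(\alpha)$-th powers of the diameters, divided by $\lambda^2\rho_1\cdots\rho_n$, is

$$\lesssim t^{(1-\beta)\gamma}\prod_{a<k}\frac t{\rho_a}\prod_{a>k}\Big(\frac{\rho_a}t\Big)^{m-1}\lesssim t^{(1-\beta)\gamma}\Big(\frac t\varepsilon\Big)^{k-1}\Big(\frac{\varepsilon^\beta}t\Big)^{(m-1)(n-k)}.$$

The right side is monotone in $t$, being a multiple of a power of $t$. Its values at $t=\varepsilon$ and $t=\varepsilon^\beta$ are

$$\varepsilon^{(1-\beta)(\gamma-(m-1)(n-k))}\le1\qquad\text{and}\qquad\varepsilon^{(1-\beta)(\beta\gamma-k+1)}\le1.$$

By (7), it is therefore $\lesssim1$.

Lemma 3.4 now provides covers of $\mathcal G_{B_1}$ with diameters $\lesssim\varepsilon^\beta$ and uniformly bounded $d(\alpha)$-sums. Let $\delta\to0$, and cover $K$ by finitely many balls $B_1$. □

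We turn to the lower bound. The idea is that convexity leaves the derivative of $f$ in directions normal to a $k$-plane free to oscillate along that plane with Hölder exponent $\beta$. This exponent is suggested by the convex extension condition of Azagra and Mudarra [17], although we do not use their theorem.

Fix $0\le\alpha<1$ and an index $k$ at which the maximum defining $\gamma$ is attained. Put $l:=n-k$ and $N:=(m-1)l$. For $j\ge0$ let

$$h_j:=\begin{cases}2^{-j/\alpha},&\alpha>0,\\4^{-j^2},&\alpha=0,\end{cases}\qquad r_j:=(2^{-j}h_j)^{1/2}.$$

Then $r_j\le2^{-j}$, and $h_{j+1}\le\tau h_j$ for some $\tau<\frac12$. For $\alpha>0$ we have $r_j=2^{-j/\beta}$.

The next lemma is a variant of the classical computation of the dimension of graphs of random fields (see [18, Chapter 18]).

**Lemma 4.2** *There are smooth maps $W_j:\mathbb R^k\to\mathbb R^N$, $j\ge1$, with $|D^qW_j|\lesssim r_j^{-q}$ for $q=0,1,2$, such that the graph $Z$ of*

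$$w:=\sum_{j\ge1}j^{-2}2^{-j}W_j$$

*over $[0,1]^k$ satisfies $\dim Z\ge k+(1-\beta)\gamma$.*

*Proof* Choose a smooth function $\psi$ equal to $1$ on $[-\frac12,\frac12]^k$ and to $0$ outside $[-1,1]^k$. Put

$$W_j(x):=\sum_{\nu\in\mathbb Z^k}\zeta_{j\nu}\,\psi(x/r_j-\nu),$$

where the $\zeta_{j\nu}$ are independent and uniformly distributed in $[-1,1]^N$. The derivative bounds hold for every outcome.

Fix $\beta'\in(\beta,1)$ and $0<N'<\min\{k/\beta',N\}$. Let $x,x'\in[0,1]^k$ with $t:=\|x-x'\|_\infty>0$, and let $j$ be the least index with $2r_j\le t$. Then $j\ge1$ and

$$t^{\beta'}\lesssim r_{j-1}^{\beta'}\lesssim j^{-2}2^{-j}.$$

For a lattice point $\nu$ nearest to $x/r_j$, we have $\psi(x/r_j-\nu)=1$ and $\psi(x'/r_j-\nu)=0$. So $w(x)-w(x')$ is the sum of $j^{-2}2^{-j}\zeta_{j\nu}$ and an independent random vector. Hence, for $u>0$,

$$\mathbb P\big(|w(x)-w(x')|\le u\big)\le\min\{1,(j^22^ju)^N\}\lesssim(u/t^{\beta'})^{N'}.$$

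Let $\mu$ be the image of Lebesgue measure on $[0,1]^k$ under $x\mapsto(x,w(x))$. Then

$$\mathbb E\,(\mu\otimes\mu)\{(z,z'):|z-z'|\le u\}\lesssim u^{N'}\int_0^ut^{k-1-\beta'N'}dt\lesssim u^{k+(1-\beta')N'}.$$

It follows that $\iint|z-z'|^{-q}d\mu\,d\mu$ has finite expectation for $0<q<k+(1-\beta')N'$. By Lemma 2.6(iii), $\dim Z\ge k+(1-\beta')N'$ almost surely. Finally, let $\beta'\to\beta$ and $N'\to\min\{k/\beta,N\}=\gamma$ along sequences. □

Let $\Gamma\subseteq[0,1]$ be the Cantor set whose $j$-th level consists of $2^j$ closed intervals of length $h_j$, each containing two intervals of the next level at its ends. The gaps at level $j$ have length at least $(\tau^{-1}-2)h_j$. Fix $0<\vartheta<(\tau^{-1}-2)/2$. The open $\vartheta h_j$-neighborhoods of the intervals of level $j$ are then disjoint. We denote their union by $U_j$, so that $U_{j+1}\subseteq U_j$.

Define $G_j(t):=2^{-j}h_j^{-1}\operatorname{vol}(U_j\cap(-\infty,t])$. Let $G_\infty$ be the distribution function of the probability measure on $\Gamma$ that gives mass $2^{-j}$ to each interval of level $j$. Put

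$$G:=G_\infty+\sum_{j\ge1}j^{-2}G_j.$$

**Lemma 4.3**

(i) *The function $G$ is continuous and nondecreasing. It is $\alpha$-Hölder if $\alpha>0$.*

(ii) *There is a Lipschitz map from $G(\Gamma)$ onto $[0,1]$.*

(iii) *There are smooth functions $\chi_j$ supported in $U_j$ with $\chi_j'=1$ on $\Gamma$ and $|\chi_j^{(q)}|\lesssim h_j^{1-q}$ for $q=0,1,2$.*

*Proof* (i) The functions $G_j$, $1\le j\le\infty$, are continuous, nondecreasing and bounded by $1+2\vartheta$. It remains to show that they are uniformly $\alpha$-Hölder when $\alpha>0$. By boundedness, we need only consider intervals $I$ with $h_{i+1}<|I|\le h_i$ for some $i\ge0$.

If $j\le i$, the increment of $G_j$ over $I$ is at most $h_j^{\alpha-1}|I|\le|I|^\alpha$. If $i<j\le\infty$, then $I$ meets at most two components of $U_i$, and $G_j$ increases by at most $(1+2\vartheta)2^{-i}$ over each. Since $2^{-i}=2h_{i+1}^\alpha\le2|I|^\alpha$, the claim follows.

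(ii) We have $|G_\infty(t)-G_\infty(t')|\le|G(t)-G(t')|$ and $G_\infty(\Gamma)=[0,1]$. So $G(t)\mapsto G_\infty(t)$ is such a map.

(iii) Take a smooth function $\chi$ supported in $(-\vartheta,1+\vartheta)$ with $\chi(t)=t$ on $[0,1]$. Let $\chi_j(t)$ be the sum of $h_j\chi((t-t_0)/h_j)$ over the left endpoints $t_0$ of the intervals of level $j$. □

**Theorem 4.4** *For a convex vector function $f:D\to\mathbb R^m$, let $\mathcal A(f)$ be the set of $A\in\mathcal L$ for which $f^*(A)$ is attained.*

(i) *The maximum of $\dim\mathcal A(f)$ over all differentiable convex $f$ is $m(n-1)+1$.*

(ii) *For $0<\alpha\le1$, the maximum of $\dim\mathcal A(f)$ over all convex $f$ with locally $\alpha$-Hölder derivative is $d(\alpha)$.*

*Proof* In both cases $\mathcal A(f)=Df(D)$. The upper bounds follow from Corollary 3.7 and Proposition 4.1. For $\alpha=1$, equality holds for $f(x)=|x|^2e$ with $e\in\operatorname{int}C$.

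Now let $0\le\alpha<1$, where $\alpha=0$ corresponds to (i). After a translation and a dilation, we may assume that $[0,1]^n\subseteq D$. Write the points of $\mathbb R^n$ as $(x,y)\in\mathbb R^k\times\mathbb R^l$. Index the coordinates of $\mathbb R^N$ by the pairs $(i,b)$ with $2\le i\le m$ and $1\le b\le l$. Let $g$ and $g_j$ be primitives of $G$ and $G_j$, and define

$$u_{ijb}(x,y):=2^{-j}W_j^{ib}(x)\chi_j(y_b),$$

$$\varphi_1(x,y):=|x|^2+\sum_{b=1}^lg(y_b),\qquad\varphi_i:=\varphi_1+\varepsilon\sum_{j\ge1}j^{-2}\sum_{b=1}^lu_{ijb}\quad(2\le i\le m).$$

The number $\varepsilon>0$ will be chosen below.

Each function $u=u_{ijb}$ vanishes, with all its derivatives, when $y_b\notin U_j$. Since $r_j^2=2^{-j}h_j$ and $r_j\le2^{-j}$, Lemmas 4.2 and 4.3 give

$$|u|+|\nabla u|\lesssim2^{-j},\qquad|D_x^2u|\lesssim1,\qquad|D_x\partial_{y_b}u|\lesssim\Big(\frac{2^{-j}}{h_j}\Big)^{1/2},\qquad|\partial_{y_b}^2u|\lesssim\frac{2^{-j}}{h_j}.\tag{8}$$

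Thus every $\varphi_i$ is of class $C^1$. If $\alpha>0$, then $\nabla u$ has size $\lesssim h_j^\alpha$ and Lipschitz constant $\lesssim h_j^{\alpha-1}$. The maps $\nabla u_{ijb}$ are therefore uniformly $\alpha$-Hölder. Together with Lemma 4.3(i), this shows that $\nabla\varphi_i$ is locally $\alpha$-Hölder.

On $U_j$ we have $g_j''=2^{-j}/h_j$. Hence, by (8), there is a constant $K$, independent of $i,j,b$, for which

$$u_{ijb}(x,y)+K\big(|x|^2+g_j(y_b)\big)$$

is convex. Indeed, its restriction to any line is $C^1$ and piecewise $C^2$, with nonnegative second derivative. Choose $\varepsilon$ so that $\varepsilon Kl\sum_jj^{-2}\le1$. Then each $\varphi_i$ is the sum of a convergent series of convex functions, and so is convex.

Take linearly independent vectors $c^1,\dots,c^m\in C$ and put $f:=\sum_i\varphi_ic^i$. This function is convex with respect to $C$ and has the required regularity. Moreover, $Df$ determines $(\nabla\varphi_1,\dots,\nabla\varphi_m)$ linearly. For $x\in[0,1]^k$ and $y\in\Gamma^l$,

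$$\nabla_x\varphi_1=2x,\qquad\partial_{y_b}\varphi_1=G(y_b),\qquad\partial_{y_b}(\varphi_i-\varphi_1)=\varepsilon\,w^{ib}(x).$$

So a linear image of $Df(D)$ contains $G(\Gamma)^l\times Z$. By Lemma 4.3(ii), the latter set has $[0,1]^l\times Z$ as a Lipschitz image. Lemmas 2.6(iii) and 4.2 now yield

$$\dim Df(D)\ge l+k+(1-\beta)\gamma=d(\alpha).$$

This completes the proof. □

**Remark 4.5** Derivatives of convex vector functions are monotone operators. Hence the exponent in Theorem 3.6(ii) cannot be lowered. Likewise, for $n=2$ and $0<\alpha\le1$, the number $d(\alpha)$ is the largest dimension of the graph of a locally $\alpha$-Hölder monotone operator. For $n\ge3$ and $0<\alpha<1$, we do not know whether such an operator can exceed $d(\alpha)$ when it is not a derivative.

**Example 4.6** Let $m=n=2$ and $C=\mathbb R^2_+$. Then $f=(f_1,f_2)$ is a pair of scalar convex functions, and for differentiable $f$,

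$$\mathcal A(f)=\{(\nabla f_1(x),\nabla f_2(x)):x\in D\}\subseteq\mathbb R^4.$$

Here $d(\alpha)=(3+\alpha)/(1+\alpha)$. The largest dimension of $\mathcal A(f)$ is therefore $2$ for Lipschitz gradients, $7/3$ for $\frac12$-Hölder gradients, and $3$ for continuous gradients. In each case $\mathcal H^3(\mathcal A(f))=0$.
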